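# Lower Bounds on the Sample Complexity of Bayesian Learning with an Incorrect Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how badly the Gibbs and Bayes algorithms can perform when their prior is wrong. The target lies in a class of VC dimension $d$, the $m$ examples are independent and noise-free, and the prior is arbitrary but nondegenerate. For all $m\ge 2d$, we show that the worst-case mistake probability of the Gibbs algorithm is $(d/m)(\ln(m/d)+O(1))$. The same arguments determine the worst-case sample complexity of consistent learning to within an additive $O(d/\epsilon)$, for $\epsilon\le1/5$ and $\delta\le1/2$. For the Bayes algorithm we show that the extra factor of 2 in the bound of Haussler, Kearns and Schapire is necessary as $d$ and $m/d$ grow, even for a uniform prior. When $d$ is large, a single fixed problem comes close to this factor at every sufficiently large sample size.

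## 1 Introduction

A learner is shown $m$ random instances, labeled by an unknown *target concept* from a class $\mathcal F$, and must predict the label of one more. Suppose it has a *prior* over $\mathcal F$. The *Gibbs algorithm* predicts with one concept drawn from the posterior. The *Bayes algorithm* takes the majority vote of the posterior.

Haussler, Kearns and Schapire [8] showed that if the target really is drawn from the prior, both algorithms err with probability $O(d/m)$, where $d$ is the VC dimension of $\mathcal F$. They also treated priors that bear no relation to the target. Writing $\alpha=m/d$, their Equation (23), with its free parameter optimized, bounds the mistake probability of the Gibbs algorithm by

$$\frac dm\,\bigl(\ln\alpha+\ln\ln\alpha+O(1)\bigr).$$

Their Equation (24) gives twice this for the Bayes algorithm. In this paper we ask how far these two bounds can be improved.

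The first bound holds for every algorithm that returns a concept of $\mathcal F$ consistent with the data. It belongs to a line of estimates obtained by comparing the sample with a second, imaginary one [15, 2, 14]. The sharpest we know of is due to Komlós, Pach and Woeginger [11]: at constant confidence, $(d/\epsilon)(\ln(1/\epsilon)+2\ln\ln(1/\epsilon)+O(1))$ examples rule out all concepts of error $\epsilon$.

In the other direction, Haussler, Littlestone and Warmuth [9] showed that the leading constant is at least $1-1/e$. Auer and Ortner [1] proved a lower bound of order $(d/\epsilon)\ln(1/\epsilon)$ for consistent algorithms, although other algorithms avoid the logarithm [7]. The standard hard example is a coupon collector's problem, in which the concepts are small subsets of a set of equally likely points. Tuned as well as possible, it gives $(d/m)(\ln\alpha-\ln\ln\alpha+O(1))$.

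We show that neither the upper nor the lower estimate is sharp, and that the truth lies midway between them. In terms of sample complexity, the coefficient of $\ln\ln(1/\epsilon)$ is exactly 1.

The second bound raises a different question. It allows the Bayes algorithm, which is optimal when the prior is right, to be twice as bad as *every one* of the concepts that take part in its vote. Such votes are easy to arrange if the weights can be chosen after the data are seen, but a prior must be chosen beforehand. We show that the factor of 2 occurs nevertheless. We know of no earlier lower bound for the Bayes algorithm with a leading constant above 1. The effect differs from the one found by Grünwald and Langford [6], which comes from an incorrect model of the label noise.

## 2 Summary of results

Section 3 fixes the notation. In Section 4 we sharpen the upper bounds by a short counting argument. In Section 5 we construct classes that match the new bound for the Gibbs algorithm. For all $d\ge1$ and $m\ge2d$, its worst-case mistake probability lies between

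$$\frac dm(\ln\alpha-7)\qquad\text{and}\qquad\frac dm(\ln\alpha+8).$$

These sections also bound, from both sides, the probability that some consistent concept has error at least $\epsilon$. In Section 6 we deduce the sample complexity of consistent learning.

In Section 7 we give a finite class on which the Bayes algorithm with the uniform prior errs with probability $(2-o(1))(d/m)\ln\alpha$, as $d$ and $\alpha$ both tend to infinity.

The examples so far depend on $m$. In Section 8 we give, for each large $d$, one example that works for all large $m$. It yields a lower bound on cumulative mistakes whose leading constant is optimal as $d$ grows.

Section 9 lists what remains open. The longer proofs are in the appendix.

## 3 Notational conventions

Let $\mathcal F$ be a class of subsets of an instance space $X$, let $f\in\mathcal F$ be the target, and let $x_1,x_2,\ldots$ be drawn independently from a distribution $\mathcal D$ on $X$. The *error set* of a concept $g$ is $g\triangle f$, and its *error* is $\mathcal D(g\triangle f)$.

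The *version space* consists of the concepts that agree with $f$ on $x_1,\ldots,x_m$. We write $W_m$ for the supremum of their errors, and $\Pi_n$ for the number of labelings of $x_1,\ldots,x_n$ by concepts in $\mathcal F$. All events, and the choice of a concept in Section 4, are assumed measurable. This is automatic for countable classes, which include all our examples.

A prior $\mathcal P$ is *nondegenerate* if it gives positive probability to every version space that a target in $\mathcal F$ can produce. The posterior is $\mathcal P$ conditioned on the version space. We write $Gibbs_{m+1}$ and $Bayes_{m+1}$ for the probabilities of a mistake on $x_{m+1}$, averaged over all the instances. Ties in the vote are broken by a fair coin.

If the posterior probability of the wrong label at $x$ is $p$, then the Gibbs algorithm errs at $x$ with probability $p$, and the Bayes algorithm with probability at most $2p$. Hence

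$$Gibbs_{m+1}\le\mathbf E[W_m],\qquad Bayes_{m+1}\le2\,Gibbs_{m+1}.\tag{1}$$

Let $Fail(m,d,\epsilon)$ be the supremum, over all $\mathcal F$ of VC dimension at most $d$ and all $f$ and $\mathcal D$, of the probability that the version space contains a concept of error at least $\epsilon$.

Throughout, $d\ge1$ and $\alpha=m/d$. In all our examples the target is the empty set, so a concept is consistent exactly when no example falls in it.

## 4 Bounding the worst consistent concept by the number of labelings

Fix $0<\epsilon<1$. Call a sequence of $m$ instances *bad* if it misses some error set of probability at least $\epsilon$, and choose one such set $G(\mathbf z)$ for every bad sequence $\mathbf z$. Let $q$ be the probability that a random sequence is bad.

Draw $n=\lceil m/(1-\epsilon)\rceil$ instances. For each $m$-element set $I\subseteq\{1,\ldots,n\}$, let $B_I$ be the event that

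- the subsequence $\mathbf x_I$ is bad, and
- $x_j\in G(\mathbf x_I)$ for every $j<\max I$ with $j\notin I$.

By independence, $\mathbf{Pr}[B_I]\ge q\,\epsilon^{\max I-m}$.

When $B_I$ occurs, $I$ consists of the first $m$ positions at which a certain concept is correct. So $I$ can be recovered from that concept's labeling of $x_1,\ldots,x_n$, and at most $\Pi_n$ of the events $B_I$ can occur together. Taking expectations,

$$q\sum_I\epsilon^{\max I-m}\le\mathbf E[\Pi_n].$$

Now consider $n$ independent trials with success probability $1-\epsilon$. The probability that the first $m$ successes occur exactly at the positions in $I$ is $(1-\epsilon)^m\epsilon^{\max I-m}$. Summing over $I$ gives the probability of at least $m$ successes. This is at least $1/2$, because $n(1-\epsilon)\ge m$ and a binomial variable is at least the integer part of its mean with probability at least $1/2$ [10]. Therefore

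$$q\le2\,\mathbf E\bigl[\Pi_{\lceil m/(1-\epsilon)\rceil}\bigr]\,(1-\epsilon)^m.\tag{2}$$

The argument descends from the double sample of Vapnik and Chervonenkis [15], and is close in spirit to the counting method of Clarkson and Shor [3]. The saving comes from adding only instances that fall in the error set.

If $\mathcal F$ has VC dimension at most $d\le m$, Sauer's lemma [13, 2] gives $\Pi_n\le(en/d)^d$. Since $n\le(m+1)/(1-\epsilon)$, we obtain

$$Fail(m,d,\epsilon)\le2\left(\frac{e(m+1)}d\right)^d(1-\epsilon)^{m-d}.\tag{3}$$

Thus every consistent algorithm has essentially the guarantee known for a compression scheme of size $d$ [5].

To bound the expected error, let $m\ge2d$ and put $A=2(e(m+1)/d)^d$. Then $\ln A+1\le d(\ln\alpha+3.2)$, and

$$\mathbf E[W_m]\le\int_0^\infty\min\{1,Ae^{-(m-d)\epsilon}\}\,d\epsilon=\frac{\ln A+1}{m-d}\le\frac dm\left(1+\frac1{\alpha-1}\right)(\ln\alpha+3.2).$$

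Using $\ln\alpha\le\alpha-1$ and Equation (1), we have for every nondegenerate prior

$$Gibbs_{m+1}\le\mathbf E[W_m]\le\frac dm(\ln\alpha+8),\qquad Bayes_{m+1}\le\frac{2d}m(\ln\alpha+8).\tag{4}$$

## 5 Lower bounds for the Gibbs algorithm

It helps to see why the coupon collector's example falls short of Equation (4). A point of probability $L/m$ escapes the sample with probability about $e^{-L}$. There is room for only $m/L$ such points. If $d$ of them are to escape, we need $Le^L$ to be at most about $\alpha$, and this costs $\ln\ln\alpha$.

To do better we need about $m$ sets of probability $L/m$. They must overlap heavily, yet escape almost independently, and the overlap must not raise the VC dimension. Paths in a tree with a heavy root have these properties. Tree classes were used in a different lower bound by Li, Long and Srinivasan [12].

For $b\ge2$, an *$(L,h,b)$-tree* is a complete binary tree of depth $h$ with nonnegative weights on its nodes. Below the root, each leaf has weight $b$ and every other node has weight 2. The weight of the root is chosen so that each path from the root to a leaf has total weight $L$. A *path* always starts at a root, and it is *full* if it ends at a leaf.

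Take $K\ge d$ disjoint copies of this tree, of total weight at most $m$. The instances are their nodes, and a node of weight $w$ has probability $w/m$. Any remaining probability goes to an extra instance that belongs to no concept. The *forest class* consists of all unions of at most $d$ paths lying in different trees.

This class has VC dimension $d$. Two nodes of one tree cannot be shattered, since either one is an ancestor of the other or no concept contains both. No concept meets $d+1$ trees. Finally, any $d$ roots are shattered.

We use about $L$ leaves per tree, so that a tree weighs only a constant times as much as one full path. With this choice we obtain two bounds, proved as Theorems 3 and 4 in the appendix. First, for $d/m\le\epsilon\le1/5$,

$$Fail(m,d,\epsilon)\ge\min\left\{\frac78,\ \left(\frac m{5000\,d}\right)^d(1-\epsilon)^m\right\}.\tag{5}$$

In this range Equations (3) and (5) have the same form, and differ in the constant multiplying $m/d$. Second, for all $m\ge d$ there are a finite class of VC dimension $d$, a distribution and a nondegenerate prior with

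$$Gibbs_{m+1}\ge\frac dm(\ln\alpha-7).\tag{6}$$

## 6 The sample complexity of consistent learning

Let $m^*$ be the least $m$ with $Fail(m,d,\epsilon)\le\delta$, and put

$$\epsilon'=\ln\frac1{1-\epsilon},\qquad\Lambda=\ln\frac1\epsilon+\frac1d\ln\frac1\delta.$$

For $0<\epsilon\le1/5$ and $0<\delta\le1/2$ we claim that

$$m^*=\frac d{\epsilon'}\bigl(\Lambda+\ln\Lambda+O(1)\bigr),\tag{7}$$

where the $O(1)$ term is bounded by an absolute constant.

To see this, let $z=\epsilon'm/d$. Note that $\Lambda>1$, that $\epsilon\le\epsilon'\le2\epsilon$, and that increasing $m$ by one increases $z$ by less than one.

By Equation (3) there is an absolute constant $c$ such that $Fail\le\delta$ whenever $z\ge2$ and $z-\ln z\ge\Lambda+c$. Both conditions hold for $z\ge\Lambda+\ln\Lambda+C$, with $C$ a large enough constant. This gives the upper bound.

By Equation (5), after enlarging $c$, we have $Fail>\delta$ whenever $z\ge2$ and $z-\ln z\le\Lambda-c$. The lower bound in Equation (7) is trivial for bounded $\Lambda$, so let $\Lambda$ be large. Choose $m$ so that $z$ is within one of $\Lambda+\ln\Lambda-c-2$. Then $z\ge\Lambda/2\ge2$, and $z-\ln z\le\Lambda-c$. Since $Fail$ is non-increasing in $m$, the lower bound follows.

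In particular, for fixed $\delta$,

$$m^*=\frac d\epsilon\left(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1)\right).$$

This is also the worst-case number of random points needed to form an $\epsilon$-net for a class of VC dimension $d$, because the proof of Equation (3) applies to any such family of sets.

## 7 The Bayes algorithm can be twice as bad

Suppose the version space consists of all unions of $d$ out of $u$ disjoint sets, with equal posterior weights. If $u$ is slightly less than $2d$, each set receives slightly more than half the vote. The Bayes algorithm is then wrong on all $u$ sets, while each voter is wrong on only $d$. When $d$ is large, the number of sets that escape the sample is predictable enough for this to be arranged in advance.

Theorem 5 in the appendix carries this out in a forest. There is an absolute constant $C$ such that, whenever $d\ge C$ and $\alpha\ge C$, some finite class of VC dimension $d$ with the *uniform* prior has

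$$Bayes_{m+1}\ge\frac{2d}m\left[\left(1-12\sqrt{\frac{\ln d}d}\right)\ln\alpha-\ln\ln\ln\alpha-C\right].\tag{8}$$

So the leading constant 2 in Equation (4), and in Equation (24) of [8], cannot be reduced. If $d\ge\ln^3\alpha$, the bracket is within $\ln\ln\ln\alpha+O(1)$ of the one in the upper bound.

The class also satisfies $\ln|\mathcal F|\le d(\ln\alpha+1)$. Hence the factor of 2 is necessary in the bound $2(\ln|\mathcal F|+1)/m$ that [8] gives for finite classes.

Some condition on $d$ is needed. Let $\mathcal F$ be finite with VC dimension 1, and let every concept have positive prior weight. For each $x$, consider the set of consistent concepts that err at $x$. Any two of these sets are nested or disjoint, since otherwise, counting the target, two instances would be shattered.

The sets of posterior weight above $1/2$ therefore form a chain. At most two distinct sets have weight exactly $1/2$, and they lie inside every member of the chain. So some consistent concept errs wherever the majority is wrong, and also on at least half of the probability of the ties. In this case $Bayes_{m+1}\le\mathbf E[W_m]$, with no factor of 2.

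## 8 Cumulative mistakes on a fixed problem

The example of Section 7 is short-lived. Once $m$ has grown by a fraction of order $1/\ln\alpha$, too few paths remain. One might therefore hope that the factor of 2 appears only at isolated points of a learning curve, and disappears from the total number of mistakes.

This is not so. Theorem 6 in the appendix combines infinitely many such examples, with prior weights chosen so that each one takes over the posterior just when it does the most damage. For every $0<\gamma<1$ and all sufficiently large $d$, it gives a countable class of VC dimension $d$, a target, a distribution and a nondegenerate prior, none depending on $m$, such that

$$Bayes_{m+1}\ge(2-\gamma)\frac{d\ln m}m\qquad\text{for all sufficiently large }m.\tag{9}$$

Summing Equations (9) and (4), we find that on this problem, as $m\to\infty$,

$$\left(1-\frac\gamma2-o(1)\right)d\ln^2m\ \le\ \sum_{i=1}^mBayes_i\ \le\ (1+o(1))\,d\ln^2m.\tag{10}$$

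By Equations (1) and (4), the Gibbs algorithm satisfies the same bounds divided by two. With a correct prior, both algorithms make $O(d\ln m)$ mistakes in expectation [8].

## 9 Conclusions and future research

For the Gibbs algorithm, the incorrect-prior bound of [8] can be improved by $(d/m)\ln\ln\alpha$ and, up to $O(d/m)$, by no more. For the Bayes algorithm, the leading constant cannot be improved uniformly in $d$. We leave three questions open.

**Small dimension.** For a fixed $d\ge2$ we do not know the worst-case coefficient of $(\ln m)/m$ for the Bayes algorithm. For large $d$ it lies between $2d-O(\sqrt{d\ln d})$ and $2d$.

**The triple logarithm.** We do not know whether the term $\ln\ln\ln\alpha$ in Equation (8) can be removed.

**The additive constant.** We have not determined the constant term between Equations (4) and (6).

## Appendix

Here we prove Equations (5), (6), (8) and (9). Call a node of a forest *open* if none of the $m$ examples falls on the path ending at that node.

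We use the following facts about negative association [4]. Multinomial counts are negatively associated, and so are non-increasing functions of disjoint groups of them. A sum $S$ of negatively associated indicators has variance at most its mean and obeys the Chernoff bounds. In particular, if $\mathbf E[S]\le2d$ and $0<t\le2d$, then

$$\mathbf{Pr}\bigl[|S-\mathbf E[S]|\ge t\bigr]\le2e^{-t^2/(6d)}.\tag{11}$$

These facts apply to the number of trees having at least $r$ open nodes at a given depth, for any $r$.

**Lemma 1** *In an $(L,h,b)$-tree, let $N_i$ be the number of open nodes at depth $i$, and let $L_i$ be the weight of a path to that depth. Then*

$$\mathbf{Pr}[N_i\ge1]\ge0.9\,\mathbf E[N_i],\qquad\mathbf{Pr}[N_h\ge2]\le e^{-b}\,\mathbf E[N_h].$$

*If $L\le\ln m$, then $\mathbf{Pr}[N_i\ge1]\ge\frac12\,2^ie^{-L_i}$.*

**Proof:** For any sets $g$ and $g'$,

$$(1-\mathcal D(g\cup g'))^m\le(1-\mathcal D(g))^m\,e^{-m\mathcal D(g'\setminus g)}.\tag{12}$$

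Fix a node at depth $i$. For $1\le k\le i$, there are $2^{k-1}$ other nodes at that depth whose last common ancestor with it lies $k$ levels up. The path to each has additional weight $b'+2(k-1)$, where $b'=b$ if $i=h$ and $b'=2$ otherwise. Moreover

$$\sum_{k\ge1}2^{k-1}e^{-b'-2(k-1)}=\frac{e^{-b'}}{1-2e^{-2}}\le\min\left\{\frac15,\,2e^{-b'}\right\}.\tag{13}$$

By Equation (12), $\mathbf E[\binom{N_i}2]\le\min\{1/10,e^{-b'}\}\,\mathbf E[N_i]$. The first two claims follow from $\mathbf 1[N\ge1]\ge N-\binom N2$ and $\mathbf 1[N\ge2]\le\binom N2$.

If $L\le\ln m$, then $L_i/m\le1/2$ and $L_i^2/m\le4/e^2$. Hence

$$\mathbf E[N_i]=2^i(1-L_i/m)^m\ge2^ie^{-L_i-L_i^2/m}\ge0.58\cdot2^ie^{-L_i},$$

which gives the last claim. □

For $1\le L\le\alpha/5$, the *standard forest* with parameter $L$ has

$$b=2,\qquad h=\lfloor\log_2L\rfloor,\qquad K=\lfloor m/(5L)\rfloor\ge d.$$

The root weight $L-2h$ is nonnegative, since $2h\le2^h\le L$. Each tree weighs at most $L+4\cdot2^h\le5L$, so the total weight is at most $m$. The number of leaves satisfies

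$$m/20\le K2^h\le m/5.\tag{14}$$

**Lemma 2** *In the standard forest, let $U_j$ be the number of trees with an open node at depth $h-j$. If $\alpha e^{-L}\ge400$, then $\mathbf{Pr}[U_j<d]\le3^{-j}/8$ for $0\le j\le h$.*

**Proof:** The hypothesis implies $L\le\ln m$. By Lemma 1 and Equation (14), the mean $\mu$ of $U_j$ satisfies

$$\mu\ge\tfrac12K2^{h-j}e^{-L+2j}\ge\frac m{40}e^{-L}\,3^j\ge10d\cdot3^j.$$

Chebyshev's inequality gives $\mathbf{Pr}[U_j<d]\le\mu/(0.9\mu)^2\le3^{-j}/8$. □

**Theorem 3** *Equation (5) holds whenever $d/m\le\epsilon\le1/5$.*

**Proof:** Use the standard forest with $L=\epsilon\alpha$. A union of $d$ full paths from different trees has error exactly $\epsilon$. If $\alpha e^{-L}\ge400$, then by Lemma 2 with $j=0$, such a union is consistent with probability at least $7/8$.

Suppose instead that $\alpha e^{-L}<400$, and let $Z$ be the number of consistent unions of this kind. By Equation (14),

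$$\mathbf E[Z]=\binom Kd2^{hd}(1-\epsilon)^m\ge(\alpha/20)^d(1-\epsilon)^m.$$

Fix one such union $g$. For each tree $t$, let $a_t$ be the sum of $e^{-m\mathcal D(\pi\setminus g)}$ over the full paths $\pi$ of that tree. By Equation (13), $a_t\le6/5$ for the $d$ trees used by $g$. For the others, $a_t=2^he^{-L}$. Thus

$$\sum_ta_t\le1.2\,d+\frac m5e^{-L}\le81.2\,d.$$

Summing over all unions $g'$ of $d$ full paths from different trees,

$$\sum_{g'}e^{-m\mathcal D(g'\setminus g)}=\sum_{|T|=d}\ \prod_{t\in T}a_t\le\frac{(81.2\,d)^d}{d!}\le221^d.$$

By Equation (12), $\mathbf E[Z^2]\le221^d\,\mathbf E[Z]$. The Cauchy–Schwarz inequality now gives

$$\mathbf{Pr}[Z>0]\ge\frac{\mathbf E[Z]^2}{\mathbf E[Z^2]}\ge\left(\frac\alpha{4420}\right)^d(1-\epsilon)^m.\qquad\square$$

**Theorem 4** *For all $m\ge d\ge1$ there are a finite class of VC dimension $d$, a target, a distribution and a nondegenerate prior satisfying Equation (6).*

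**Proof:** We may assume $\ln\alpha\ge7$. Use the standard forest with $L=\ln\alpha-6$, so that Lemma 2 applies.

If $j$ is the least index with $U_j\ge d$, then $W_m\ge d(L-2j)/m$. If there is no such index, then $U_h<d$. Since $L<2^{h+1}$,

$$L-\frac md\,\mathbf E[W_m]\le2\sum_{j=0}^{h-1}\mathbf{Pr}[U_j<d]+L\,\mathbf{Pr}[U_h<d]\le\frac38+\frac28.$$

Thus $\mathbf E[W_m]>(d/m)(\ln\alpha-7)$.

Give each concept $g$ a prior weight proportional to $e^{\beta\mathcal D(g)}$. As $\beta\to\infty$, every posterior concentrates on the consistent concepts of largest error, so $Gibbs_{m+1}\to\mathbf E[W_m]$. A large finite $\beta$ gives the result. □

**Theorem 5** *There is an absolute constant $C$ such that, if $d\ge C$ and $\alpha\ge C$, then some class of VC dimension $d$ with at most $(e\alpha)^d$ concepts satisfies Equation (8) for the uniform prior and a suitable target and distribution.*

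**Proof:** Put

$$\eta=\max\left\{\frac1{\ln\alpha},\,2\sqrt{\frac{\ln d}d}\right\},\quad b=\ln\ln\alpha+2,\quad L=\ln\alpha-\ln b-4,\quad h=\left\lfloor\log_2\frac Lb\right\rfloor.$$

For $C$ large we have $\eta<1/10$, $\eta d\ge1$ and $h\ge1$. An $(L,h,b)$-tree exists, because $b+2(h-1)\le b2^h\le L$. It weighs at most $L+b2^{h+1}\le3L$.

Let $q$ be the probability that one such tree has an open leaf. By Lemma 1 and a union bound,

$$\frac{13L}\alpha\le\frac L{4b}e^{-L}\le q\le Le^{-L}\le\frac1e.$$

Take $K=\lfloor2d(1-3\eta)/q\rfloor$ trees. Then $K\ge2d$, and the total weight is at most $6dL/q\le m$.

Let $\mathcal F$ consist of the empty set and all unions of exactly $d$ full paths from different trees. It is contained in the forest class and shatters $d$ roots, so its VC dimension is $d$. There are at most $m/2$ leaves, so $|\mathcal F|\le1+(e\alpha/2)^d\le(e\alpha)^d$.

Let $U$ count the trees with at least one open leaf, and $V$ those with at least two. By the choice of $K$ and Lemma 1,

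$$2d(1-3\eta)-1\le\mathbf E[U]\le2d(1-3\eta),\qquad\mathbf E[V]\le\frac{e^{-b}\,\mathbf E[U]}{0.9}\le\eta d.$$

By Equation (11), both variables are within $\eta d$ of their means except with probability at most $4d^{-2/3}\le\eta$. When they are,

$$U+V\le2d-3\eta d\le2d-2,\qquad U-V\ge2d(1-5\eta)>d.$$

Assume these inequalities. The version space consists of the empty set and $Z\ge\binom Ud\ge U$ other concepts. Each of the latter uses at least $d-V$ of the $U-V$ trees that have exactly one open leaf. By symmetry, the open full path of any one of these trees is included with posterior probability at least

$$\frac Z{Z+1}\cdot\frac{d-V}{U-V}.$$

This exceeds $1/2$ exactly when $Z(2d-U-V)>U-V$, which holds because the left side is at least $2U$. So the Bayes algorithm is wrong on $U-V$ disjoint paths, each of probability $L/m$. Therefore

$$Bayes_{m+1}\ge(1-\eta)(1-5\eta)\frac{2dL}m\ge\frac{2d}m(L-6\eta\ln\alpha).$$

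Finally, $L=\ln\alpha-\ln\ln\ln\alpha-O(1)$ and $6\eta\ln\alpha\le6+12\sqrt{(\ln d)/d}\,\ln\alpha$. □

**Theorem 6** *For every $0<\gamma<1$ and every sufficiently large $d$, there are a countable class of VC dimension $d$, a target, a distribution and a nondegenerate prior satisfying Equation (9).*

**Proof:** We first choose constants that depend only on $\gamma$. Let

$$\theta=1-\frac\gamma{16},\qquad y_*=2-\frac\gamma2,\qquad I=\left[2-\frac{3\gamma}4,\ 2-\frac\gamma4\right],\qquad\kappa=y_*\ln\frac{y_*}{y_*-1}.$$

Define $\varphi(y)=y\ln y-(y-1)\ln(y-1)-\kappa\ln y$ for $y>1$, and $\varphi(y)=0$ for $0<y\le1$. For $y>1$,

$$y\varphi'(y)=y\ln\frac y{y-1}-\kappa.$$

The first term on the right decreases strictly to 1. Hence $\kappa>1$, and $\varphi$ increases strictly on $[1,y_*]$ and decreases strictly afterwards.

Let $\varphi_0>0$ be the larger of the values of $\varphi$ at the endpoints of $I$, so that $\varphi\le\varphi_0$ outside $I$. Choose $\tau>0$ with $\varphi(y_*e^\tau)>\varphi_0$, and let $B=\max\{2,1/(\kappa-1)\}$.

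*The construction.* For integers $j\ge j_0$, put $s_j=\sqrt{2\tau j/\theta}$. Block $j$ consists of $n_j=\lfloor de^{\theta s_j}\rfloor$ instances, each of probability $\rho_j=\theta s_je^{-s_j}$. Since $\theta<1$, the series $\sum n_j\rho_j$ converges. Choose $j_0$ so that its sum is at most 1, and so that $s_j\ge1$ and $n_j\ge2d$ for all $j\ge j_0$. An extra instance takes the remaining probability.

The class consists of the empty set, which is the target, and all $d$-element subsets of single blocks. Its VC dimension is $d$.

Each concept in block $j$ has prior weight proportional to $e^{-\kappa d\tau j}$, and the empty set has weight zero. These weights have a finite sum, because $\ln n_j=O(\sqrt j)$. The prior is nondegenerate, since every nonempty concept has positive weight and every finite sample misses some block entirely.

*The unsampled instances.* Given a large $m$, put $s=\ln m$ and

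$$y_j=\exp\left(\tau j-\frac{\theta s^2}2\right)=\exp\frac{\theta(s_j^2-s^2)}2.$$

Let $u_j$ be the number of instances of block $j$ that do not occur in the sample. The posterior weight of that block is proportional to

$$Z_j=y_j^{-\kappa d}\binom{u_j}d.$$

For $s,s_j\ge1$ we have $s_j(1-e^{s-s_j})\le(s_j^2-s^2)/2$. Indeed, the right side minus the left vanishes at $s=s_j$, and its derivative in $s$ is $e^s(s_je^{-s_j}-se^{-s})$, which has the sign of $s-s_j$. It follows that $n_je^{-m\rho_j}\le dy_j$, and so

$$\mathbf E\binom{u_j}d=\binom{n_j}d(1-d\rho_j)^m\le(ey_j)^d.\tag{15}$$

Call block $j$ *current* if $|\ln y_j|\le B$. There are at most $2B/\tau+1$ current blocks. For these, with $d$ fixed and $m\to\infty$, we have $s_j-s=O(1/s)$. Consequently

$$\rho_j\sim\frac{\theta\ln m}m,\qquad n_je^{-m\rho_j}\sim dy_j.$$

For fixed nonnegative integers $r_j$, the mixed factorial moment of the current counts is therefore

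$$\prod_j(n_j)_{r_j}\cdot\Bigl(1-\sum_jr_j\rho_j\Bigr)^m\sim\prod_j(dy_j)^{r_j}.$$

Apply the method of moments along subsequences on which the number of current blocks is constant and their values $y_j$ converge. It shows that the total variation distance between the current counts and independent Poisson variables with means $dy_j$ tends to zero.

In the rest of the proof we let $m\to\infty$ first and then $d\to\infty$. An event is *likely* if its probability tends to 1 in this sense.

*The posterior lies on blocks with $y_j\in I$.* By Equation (15), the probability that any block with $y_j<e^{-B}$ has $u_j\ge d$ is at most $e^{-d}/(1-e^{-\tau})$. So it is likely that all these blocks have weight zero.

For the blocks with $y_j>e^B$, Equation (15) gives

$$\sum\mathbf E[Z_j]\le\sum\bigl(ey_j^{1-\kappa}\bigr)^d\le\frac1{1-e^{-(\kappa-1)\tau}}.$$

So it is likely that their total weight is at most $d$.

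For the current blocks it is likely that $|u_j-dy_j|\le d^{2/3}$. Stirling's formula then gives $Z_j\le e^{d\varphi(y_j)+o(d)}$, with a matching lower bound when $y_j\in I$.

Successive values of $y_j$ have ratio $e^\tau$, so one of them lies in $[y_*,y_*e^\tau]\subseteq I$. That block has weight at least $e^{d\varphi(y_*e^\tau)-o(d)}$. The blocks with $y_j\notin I$ have total weight at most $e^{d\varphi_0+o(d)}$. Thus it is likely that the blocks with $y_j\in I$ carry posterior probability $1-o(1)$, and that each of them has $d<u_j<2d$.

*One block dominates.* Consider two blocks $i\ne j$ with $y_i,y_j\in I$. In the range $d\le u<2d$, increasing $u$ by one at least doubles $\binom ud$. So, given $u_i$, only $O(\ln d)$ values of $u_j$ in this range put $Z_j$ within a factor $d$ of $Z_i$.

A Poisson variable of mean at least $d$ takes any one value with probability $O(d^{-1/2})$, and the number of pairs is bounded. Hence it is likely that no two of these weights are within a factor $d$. A single block $j$ with $y_j\in I$ then has posterior probability $1-o(1)$.

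Each unsampled instance of this block is labeled positive with posterior probability

$$(1-o(1))\frac d{u_j}\ge\frac{1-o(1)}{2-\gamma/4}>\frac12.$$

The Bayes algorithm is wrong on all $u_j$ of them. Hence

$$\liminf_{m\to\infty}\frac{m\,Bayes_{m+1}}{d\ln m}\ge\theta\left(2-\frac{3\gamma}4\right)-o(1)\ge2-\frac{7\gamma}8-o(1),$$

where $o(1)$ tends to zero as $d\to\infty$. For large $d$ this exceeds $2-\gamma$. □
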